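# The approximation threshold of two-source routing cost spanning trees with weight ratio at most three

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a connected undirected graph $G=(V,E)$ with nonnegative edge weights, two sources $s_1,s_2$ and a rational number $\lambda\ge1$. The weighted 2-MRCT problem [Wu02] seeks a spanning tree $T$ for which $\sum_{v\in V}\big(\lambda\,d_T(s_1,v)+d_T(s_2,v)\big)$ is smallest. Wu gave a 2-approximation algorithm, and Chang and Lyuu [CL07] obtained the ratio $2+o(1)$ in $\mathcal{RNC}^2$ for unary weights. We ask how the best achievable ratio depends on $\lambda$. Put

$$\theta=\frac{\lambda-1}{\lambda+1},\qquad \rho(\lambda)=\left(1-\frac{\theta^2(1-\theta)}{1+\sqrt{1-\theta^4}}\right)^{-1}.$$

For $1\le\lambda\le3$ and any constant $\epsilon>0$, we achieve the ratio $\rho(\lambda)+\epsilon$ in deterministic $\mathcal{NC}^2$, with binary weights. For every fixed $\lambda>1$, the ratio $\rho(\lambda)-\epsilon$ is $\mathcal{NP}$-hard to achieve, even with unit weights. Unless $\mathcal P=\mathcal{NP}$, the threshold for $1\le\lambda\le3$ is therefore exactly $\rho(\lambda)$, for sequential and parallel algorithms alike. For $\lambda>3$ we do not determine the exact threshold. There the same algorithm has ratio $\min\{8/7,\,1+2/\lambda\}+\epsilon$, while $\rho(6)>1.085$ and $\rho(\lambda)=1+(2-o(1))/\lambda$ as $\lambda\to\infty$.

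## 1 Introduction

Write $d_T(u,v)$ for the distance between $u$ and $v$ in a spanning tree $T$ of an edge-weighted graph $G$. In the Minimum Routing Cost Spanning Tree (MRCT) problem, which goes back to Hu [Hu74], one minimizes the sum of all these distances. The problem is $\mathcal{NP}$-hard [JLK78]. Wu et al. [WLB+00] showed that its optimum does not change when $G$ is replaced by its metric closure, and they used this to obtain a polynomial-time approximation scheme (PTAS). The sum-requirement variant has a 2-approximation algorithm [WCT00] and, on metric graphs, a PTAS [RF15].

Wu [Wu02] studied the variant in which all traffic comes from two sources, one sending $\lambda$ times as much as the other. For this weighted 2-MRCT problem, Wu gave a PTAS when $\lambda=1$, a PTAS when the graph is metric, and a 2-approximation algorithm in general. Chang and Lyuu [CL07] parallelized the last algorithm. Their version is randomized, requires unary weights and has ratio $2+o(1)$. We know of no better published ratio for arbitrary graphs and arbitrary $\lambda$, and of no published result that excludes a PTAS.

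Both ends of the range of $\lambda$ are easy: there is a PTAS at $\lambda=1$, and a shortest path tree becomes optimal as $\lambda\to\infty$. This suggests a question that does not seem to have been asked. *What is the best approximation ratio as a function of $\lambda$, and does parallelism make it worse?*

We answer the question for $1\le\lambda\le3$, assuming $\mathcal P\ne\mathcal{NP}$. The infimum of the achievable ratios is $\rho(\lambda)$, and deterministic $\mathcal{NC}^2$ circuits come arbitrarily close to it. For example,

$$\rho(2)=\frac{3}{8\sqrt5-15}=1.0385\ldots,\qquad \rho(3)=\frac{2}{\sqrt{15}-2}=1.0678\ldots.$$

In the same range, $\rho(\lambda)$ is also the worst-case ratio between the optimum of a graph and that of its metric closure.

For larger $\lambda$, our bounds are close but do not meet. The lower bound $\rho(\lambda)>1$ still holds, so $\lambda=1$ is the only fixed value that admits a PTAS unless $\mathcal P=\mathcal{NP}$. When $\lambda$ is part of the input, we improve the ratio from $2$ to $8/7+\epsilon$ and show that $1.085$ is $\mathcal{NP}$-hard to achieve.

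Our algorithm follows the plan of Wu's PTAS. It guesses a few vertices on the $s_1$-$s_2$ path of the tree, joins them by shortest paths and attaches the other vertices optimally. The new part is the analysis. When $\lambda>1$, a vertex prefers to attach near $s_1$, and the guessed path may stand in its way. We compare with a relaxation in which vertices may pass through the path. Each obstructed route offers a shortcut for the path itself, and a sharp one-dimensional inequality weighs the cost of the obstructions against the effect of these shortcuts. A fixed-point argument then combines the shortcuts into a random simple path.

The lower bound uses a satisfiability gadget of the kind known from two disjoint paths problems in which one path must be short [Eil98, XCX+06, GS13]. We place many copies of it inside the extremal example of our inequality.

Section 2 fixes the notation. Section 3 gives the algorithm, Section 4 the lower bound and Section 5 the result on metric closures. Section 6 concludes. The proofs are in the appendix.

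## 2 Notations and basic facts

Graphs are simple, undirected and connected. We write $n=|V|$, $w$ for the edge-weight function, $w(W)$ for the length of a walk $W$, $d$ for distance in $G$, and $x_+=\max\{x,0\}$. We assume $s_1\ne s_2$, since otherwise a shortest path tree is optimal.

**Definition 1.** Let $\theta=(\lambda-1)/(\lambda+1)$ and $b=1-\theta$. In a spanning tree $T$, the *cost of a vertex* $v$ is $(1+\theta)d_T(s_1,v)+b\,d_T(s_2,v)$. The average of these costs is $C(T)$, and the minimum of $C(T)$ is $\mathrm{OPT}(G)$. Further, let

$$M=\frac{\theta^2}{1+\sqrt{1-\theta^4}},\qquad \gamma=bM,\qquad \rho(\lambda)=\frac1{1-\gamma}.$$

Since $(1+\theta)/b=\lambda$, the cost $C(T)$ is a rescaling of the weighted 2-MRCT objective. We will use the identity

$$\theta^2(1+M^2)=2M. \tag{1}$$

The *spine* of $T$ is its $s_1$-$s_2$ path. For an occurrence of a vertex $y$ on an $s_1$-$s_2$ walk $W$, the *position* $\mathrm{pos}_W(y)$ is the length of $W$ up to that occurrence. The next fact is immediate.

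**Fact 2.** *Let the spine of $T$ have length $L$. If the path in $T$ from $v$ to the spine has length $\ell$ and ends at position $t$, then the cost of $v$ is $bL+2\theta t+2\ell$.*

From here through Lemma 10, all edge weights are positive. Theorem 11 removes this assumption.

**Definition 3.** For a simple $s_1$-$s_2$ path $Q$, let $\eta_Q(v)$ be the minimum of $\theta\,\mathrm{pos}_Q(y)+w(R)$ over all walks $R$ from $v$ that meet $Q$ only in their last vertex $y$. For an $s_1$-$s_2$ walk $W$, let $\varphi_W(v)$ be the minimum of $\theta\,\mathrm{pos}_W(y)+d(v,y)$ over all occurrences of vertices $y$ on $W$. Put

$$C(Q)=b\,w(Q)+\frac2n\sum_{v}\eta_Q(v),\qquad F(W)=b\,w(W)+\frac2n\sum_v\varphi_W(v).$$

Thus $F$ is the relaxed cost, in which a vertex may cross the spine before attaching to it.

**Fact 4.** *The minimum cost of a spanning tree with spine $Q$ is $C(Q)$, and $F(Q)\le C(Q)$.*

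Indeed, Fact 2 shows that no such tree costs less than $C(Q)$. To attain this value, join each $v\notin V(Q)$ to a neighbor $u$ with $\eta_Q(v)=w(vu)+\eta_Q(u)$. The inequality follows from $\varphi_Q\le\eta_Q$.

We also need Kakutani's theorem, but only in the analysis.

**Theorem 5.** ([Kak41]) *Let $K$ be a nonempty compact convex subset of a Euclidean space. Let $\Psi$ assign to each $x\in K$ a nonempty convex set $\Psi(x)\subseteq K$, and suppose that $\Psi$ has a closed graph. Then $x\in\Psi(x)$ for some $x\in K$.*

## 3 A parallelized approximation for weighted 2-MRCT

A *$k$-piece* walk is a concatenation of at most $k$ shortest paths. The sampling idea of [Wu02] shows that such walks nearly minimize the relaxed cost.

**Lemma 6.** *For every $s_1$-$s_2$ walk $W$ and integer $k\ge1$, there is a simple $k$-piece $s_1$-$s_2$ path $P$ with $w(P)\le w(W)$ and $F(P)\le F(W)+2w(W)/k$.*

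We must now pass from relaxed cost to true cost. Fix a simple $s_1$-$s_2$ path $P$ of length $L$. Identify its vertices with their positions in $[0,L]$, and write $\varphi=\varphi_P$.

**Definition 7.** A vertex $z$ of $P$ is a *root* if $\varphi(z)=\theta z$. For every other vertex $v$ of $G$, fix as its parent a neighbor $u$ with $\varphi(v)=w(vu)+\varphi(u)$. The *route* $R_v$ follows parents from $v$ until it reaches a root $a_v$. For $z\in V(P)$, put

$$h_z=w(R_z),\qquad \sigma_z=z-a_z-h_z,\qquad g_z=\theta z-\varphi(z)=\sigma_z-b(z-a_z).$$

For a non-root $z\in V(P)$ and $t\in[0,L]$, let $\bar t$ be the point of $[a_z,z]$ nearest to $t$, and put

$$D_z(t)=\min\big\{-b\sigma_z+2b(\bar t-a_z),\ -(1+\theta)\sigma_z+2(1+\theta)(z-\bar t)\big\}.$$

Routes are shortest paths, and two routes that meet coincide from then on. A non-root $z\in V(P)$ satisfies $\theta z>\varphi(z)\ge\theta a_z$. Hence the root of a route has the smallest position among the vertices of $P$ on that route.

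The quantity $2g_z$ is what a vertex loses if its route is obstructed at $z$. The function $D_z$ describes the effect of using $R_z$ as a shortcut for the spine. It equals $-b\sigma_z$ for $t\le a_z$ and $-(1+\theta)\sigma_z$ for $t\ge z$.

**Lemma 8.** *Let $J$ be a set of non-root vertices of $P$ whose intervals $(a_z,z]$ are pairwise disjoint. Call a vertex of $P$ **covered** if it lies in one of these intervals. Say that $v$ **may stop at** $t$ if $t\in V(P)\cap V(R_v)$ and every vertex of $V(P)\cap V(R_v)$ with position greater than $t$ is covered.*

*Suppose that each $z\in J$ may stop at $z$. Form $Q_J$ from $P$ by replacing, for each $z\in J$, the part between $a_z$ and $z$ with $R_z$. Then $Q_J$ is a simple path, and whenever $v$ may stop at $t$,*

$$b\,w(Q_J)+2\eta_{Q_J}(v)\le bL+2\varphi(v)+2g_t+\sum_{z\in J}D_z(t).$$

The next lemma is the source of the constant $\rho(\lambda)$. Define

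$$\Gamma=\begin{cases}\gamma,&1\le\lambda\le3\quad(\text{that is, }\theta\le1/2),\\[2pt] 1/8,&3<\lambda\le14\quad(\text{that is, }1/2<\theta\le13/15).\end{cases}$$

**Lemma 9.** *Let $\lambda\le14$, let $\nu$ be a probability distribution on $V(P)$, and let $S$ be a set of non-root vertices of $P$. Write $\bar D_z=\sum_t\nu(t)D_z(t)$. There are numbers $\omega_z\in[0,1/b]$, $z\in S$, such that*

$$2\sum_{z\in S}\nu(z)\big(g_z+\omega_z\bar D_z\big)\le\Gamma\sum_t\nu(t)\,(bL+2\theta t). \tag{2}$$

We would like to take shortcut $z$ with probability $2\omega_z\nu(z)/(1-\Gamma)$. These numbers may sum to more than one over overlapping shortcuts. However, once they sum to one at some place, that place is always covered, and routes may pass through it. Theorem 5 balances these two effects.

**Lemma 10.** *Let $\lambda\le14$, and let $P$ be a simple $k$-piece $s_1$-$s_2$ path. Some simple $3k$-piece $s_1$-$s_2$ path $Q$ satisfies*

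$$(1-\Gamma)\,C(Q)\le F(P)+2w(P)/k.$$

By Lemmas 6 and 10, it is enough to try all spines with a bounded number of pieces.

**Theorem 11.** *Fix $\epsilon>0$. There is a deterministic $\mathcal{NC}^2$ algorithm that takes a connected graph with nonnegative integer weights in binary, two sources and a rational $\lambda\ge1$, and outputs a spanning tree $T$ with the following properties.*

1. *If $\lambda\le3$, then $C(T)\le(\rho(\lambda)+\epsilon)\,\mathrm{OPT}(G)$.*
2. *For every $\lambda$, $C(T)\le\big(\min\{8/7,\,1+2/\lambda\}+\epsilon\big)\,\mathrm{OPT}(G)$.*

The circuits examine $n^{O(1/\epsilon)}$ candidate spines.

## 4 Hardness of approximation

The reduction makes it hard to decide whether the routes of many vertices can avoid the spine.

**Lemma 12.** *Given a 3-CNF formula, one can construct in polynomial time a graph with red and blue edges and distinct vertices $x,x',y,y'$ with the following property. The formula is satisfiable if and only if some all-red $x$-$x'$ path is vertex-disjoint from some $y$-$y'$ path.*

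**Theorem 13.** *Fix a rational $\lambda>1$ and $\epsilon>0$. Unless $\mathcal P=\mathcal{NP}$, weighted 2-MRCT with this $\lambda$ has no polynomial-time $(\rho(\lambda)-\epsilon)$-approximation algorithm, even when every edge has weight $1$.*

Theorems 11 and 13 together give the threshold.

**Corollary 14.** *Assume $\mathcal P\ne\mathcal{NP}$. For rational $\lambda\ge1$, let $\rho^*(\lambda)$ be the infimum of the ratios achievable in polynomial time.*

1. *For $1\le\lambda\le3$, we have $\rho^*(\lambda)=\rho(\lambda)$, and the infimum over $\mathcal{NC}^2$ algorithms is the same.*
2. *For $\lambda>3$, we have $\rho(\lambda)\le\rho^*(\lambda)\le\min\{8/7,\,1+2/\lambda\}$. In particular, $\rho^*(\lambda)=1+(2+o(1))/\lambda$ as $\lambda\to\infty$.*

The last assertion holds because $b=2/(\lambda+1)$ and $M\to1$.

## 5 The metric closure

The metric closure $\bar G$ is the complete graph on $V$ with edge weights $d$. Passing to it does not change the optimum of the MRCT problem [WLB+00]. For two unequal sources it does, and for $\lambda\le3$ the worst-case change equals the approximation threshold.

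**Theorem 15.** *For $1\le\lambda\le3$, the supremum of $\mathrm{OPT}(G)/\mathrm{OPT}(\bar G)$ over all instances with positive edge weights is $\rho(\lambda)$.*

## 6 Conclusion

For $1\le\lambda\le3$, one algebraic function gives the gap between a graph and its metric closure and, unless $\mathcal P=\mathcal{NP}$, both the sequential and the parallel approximation thresholds. The exact threshold for $\lambda>3$ remains open, and we do not claim that it is $\rho(\lambda)$. When $\lambda$ is part of the input, the threshold lies between $1.085$ and $8/7$ under the same assumption.

## Appendix

**Proof of Lemma 6.** For $j=0,\dots,k$, mark the first occurrence on $W$ whose position is at least $j\,w(W)/k$. Join consecutive marks by shortest paths. Neither the total length nor the position of any mark increases. Every occurrence on $W$ has a mark at or before it within distance $w(W)/k$. So $F$ grows by at most $2w(W)/k$.

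Now delete closed subwalks until the walk is simple. A shortest path contains no closed subwalk, so the number of pieces does not grow.

It remains to see that deleting a closed subwalk of length $\ell$ does not increase $F$. A vertex whose minimum in Definition 3 is attained outside the subwalk can keep its choice. If the minimum is attained at offset $r$ inside the subwalk, the vertex can use the start of the subwalk instead. Its relaxed cost then changes by at most $-b\ell-2\theta r+2\min\{r,\ell-r\}$. This is nonpositive, because

$$2\min\{r,\ell-r\}\le(1+\theta)r+b(\ell-r)=2\theta r+b\ell.\qquad\square$$

**Proof of Lemma 8.** Write $Q=Q_J$, $\mathrm{pos}=\mathrm{pos}_Q$ and $\eta=\eta_Q$.

The roots $a_z$, $z\in J$, are distinct, so the routes $R_z$ are vertex-disjoint. These roots are uncovered, since the intervals are disjoint and $J$ contains no root. Every other vertex of $P$ on $R_z$ is covered: either it lies in $(a_z,z]$, or it lies above $z$ and the hypothesis applies. The walk $Q$ consists of the uncovered vertices of $P$ and the non-root vertices of these routes. Hence it is simple.

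For $t\in V(P)$, define

$$\Phi(t)=\begin{cases}\theta\,\mathrm{pos}(t),&t\text{ uncovered},\\ \theta\,\mathrm{pos}(a_z)+\min\{t-a_z,\ \theta h_z+z-t\},&t\in(a_z,z],\ z\in J.\end{cases}$$

We have $w(Q)=L-\sum_{z\in J}\sigma_z$, and $\mathrm{pos}(t)=t-\sum_{z\in J,\,z\le t}\sigma_z$ for uncovered $t$. Substitution gives

$$b\,w(Q)+2\Phi(t)=bL+2\theta t+\sum_{z\in J}D_z(t).$$

If $t$ lies on $R_v$, then $\theta t+d(v,t)=\varphi(v)+g_t$. It therefore suffices to prove

$$\eta(v)\le\Phi(t)+d(v,t)\quad\text{whenever $v$ may stop at $t$.} \tag{3}$$

We first show that $\eta(t)\le\Phi(t)$ for every $t\in V(P)$. This is clear for uncovered $t$. Fix $z\in J$. Any vertex $t'\in[a_z,z]$ that lies on $Q$ satisfies

$$\mathrm{pos}(t')\le\mathrm{pos}(a_z)+\min\{t'-a_z,\ h_z\}. \tag{4}$$

If $t'$ is on $R_z$, this holds because $R_z$ is a shortest path of length $h_z$. Otherwise $t'$ is a non-root vertex of another route $R_{z'}$, $z'\in J$. Then $a_{z'}<t'\le z$, so that route precedes $a_z$ on $Q$, and (4) holds again.

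Given $t\in(a_z,z]$, walk along $P$ towards $a_z$ until $Q$ is first met. By (4), $\eta(t)\le\theta\,\mathrm{pos}(a_z)+t-a_z$. Walking towards $z$ instead gives $\eta(t)\le\theta\,\mathrm{pos}(a_z)+\theta h_z+z-t$. Thus $\eta(t)\le\Phi(t)$.

To prove (3), follow $R_v$ from $v$ to $t$. If this part of the route avoids $Q$, then $\eta(v)\le d(v,t)+\eta(t)$, and we are done. Otherwise let $y$ be its first vertex on $Q$, so that $\eta(v)\le\theta\,\mathrm{pos}(y)+d(v,y)$. There are two cases.

- Suppose that $y$ lies on some $R_z$ with $z\in J$. Then $R_v$ continues along $R_z$, so $\mathrm{pos}(y)=\mathrm{pos}(t)+d(y,t)$. As $\theta\le1$, we get $\eta(v)\le\eta(t)+d(v,t)$.
- Otherwise $y$ is an uncovered vertex of $P$, so $y\le t$ by hypothesis. If $t\in(a_z,z]$ with $z\in J$, then also $y\le a_z$. Whether or not $t$ is covered, it follows that $\theta\,\mathrm{pos}(y)\le\Phi(t)$.

Both cases give (3). $\square$

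**Proof of Lemma 9.** If $\theta=0$, every vertex of $P$ is a root and $S$ is empty. Assume $\theta>0$. Put $p(s)=\nu\{t:t>s\}$ and $Z(p)=b+2\theta p$. The right side of (2) is $\Gamma\int_0^LZ(p(s))\,ds$. For $\pi\in[0,1]$, define

$$\kappa_\pi(p)=\frac{2b(p-\pi)_++2(1+\theta)(\pi-p)_+}{Z(\pi)}-b.$$

Partition $[0,1)$ into the intervals $I_t=[p(t),\,p(t)+\nu(t))$, and write $t(y)=t$ for $y\in I_t$. Then $t(y)>s$ if and only if $y<p(s)$.

Bound $D_z(t(y))$ by the second term of its minimum when $y<\pi$, and by the first term when $y\ge\pi$. Integrating over $y$ gives

$$\bar D_z\le-\sigma_zZ(\pi)+\int_{a_z}^z\big[2b(p(s)-\pi)_++2(1+\theta)(\pi-p(s))_+\big]\,ds.$$

Since $g_z=\sigma_z-b(z-a_z)$, we obtain

$$g_z+\frac{\bar D_z}{Z(\pi)}\le\int_{a_z}^z\kappa_\pi(p(s))\,ds\qquad\text{for every }\pi\in[0,1]. \tag{5}$$

Note that $0<1/Z(\pi)\le1/b$. It remains to choose $\pi$ for each $z$.

*Case 1: $\theta\le1/2$.* Let $\tau=\theta/(1+\theta)\le1/3$ and $\beta=b/2$. Direct calculation gives

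$$\kappa_{1/2}(p)\le f(p):=2(1+\theta)(\tau-p)_+,\qquad \kappa_\beta(p)=\begin{cases}\theta-2p/b,&p\le\beta,\\[2pt] \dfrac{2p-b}{1+\theta}-b,&p\ge\beta.\end{cases}$$

Put $\Lambda=\kappa_\beta-f$. For $p\le\min\{\beta,\tau\}$, we have $\Lambda(p)=-\theta Z(p)/b$. It follows that $\Lambda$ is negative on $[0,\beta]$. On $[\beta,1]$ it is increasing. Also, $\kappa_\beta\le0$ on $[\beta,1/2]$. In particular, $\kappa_\beta(\tau)\le0$, whichever of $\beta$ and $\tau$ is larger.

We claim that

$$2pf(p)+\frac{\gamma(1+\theta)}{\theta}\Lambda(p)\le\gamma Z(p)\qquad(0\le p\le1). \tag{6}$$

- For $p\le\min\{\beta,\tau\}$, inequality (6) reduces to $pf(p)\le MZ(p)$, that is,
 $$2(1+\theta)p^2-2\theta(1-M)p+bM\ge0.$$
 This holds because the discriminant is zero by (1).
- For $p\ge\tau$, it reduces to $\kappa_\beta(p)\le\theta Z(p)/(1+\theta)$. This holds at $p=\tau$ and is an equality at $p=1$. Convexity of $\kappa_\beta$ gives the rest.
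- For $\beta\le p\le\tau$, the derivative of the left side minus the right side is
 $$4\theta-8(1+\theta)p+\frac{4\gamma(1+\theta)}\theta\le4\theta-4(1-\theta^2)\Big(1-\frac M\theta\Big).$$
 This is nonpositive because $\theta\le1/2$ and $M/\theta\le1/3$. So (6) follows from its validity at $\beta$.

We also have

$$2p\,\kappa_\beta(p)_+\le\gamma Z(p)\qquad\text{whenever }\Lambda(p)\le0. \tag{7}$$

For $p\le\beta$, the left side is at most $b\theta^2/4$. This is at most $\gamma b$, since $b\ge1/2$ and $M\ge\theta^2/2$. For $p>\beta$, the left side is zero: either $p\le1/2$, or $\kappa_\beta(p)=\Lambda(p)\le0$.

Let $B(s)=\int_0^s\Lambda(p(s'))\,ds'$, and let $s_0$ be the largest $s\in[0,L]$ with $B(s)\ge0$. Since $p$ is nonincreasing, the integrand stays negative once it is negative. Hence $B\ge0$ on $[0,s_0]$. If $s_0<L$, then moreover $B(s_0)=0$ and $\Lambda(p(s))<0$ for $s>s_0$.

Use $\pi=1/2$ for $z\le s_0$ and $\pi=\beta$ for $z>s_0$, and set $\omega_z=1/Z(\pi)$. For $z\le s_0$, the right side of (5) is at most $\int_0^zf(p(s))\,ds$. For $z>s_0$, it is at most

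$$\int_0^{s_0}f(p(s))\,ds+\int_{s_0}^z\kappa_\beta(p(s))_+\,ds,$$

because $\int_a^{s_0}\Lambda(p(s))\,ds=-B(a)\le0$ for every $a\le s_0$. Summing over $z$, the left side of (2) is at most

$$\int_0^{s_0}2pf(p)\,ds+\int_{s_0}^L2p\,\kappa_\beta(p)_+\,ds,\qquad p=p(s).$$

By (6), (7) and $B(s_0)\ge0$, this is at most $\gamma\int_0^LZ(p(s))\,ds$.

*Case 2: $1/2<\theta\le13/15$.* Let $c=1.44$, and define $\pi(y)\in[0,1/2]$ by $Z(\pi(y))=\min\{1,cZ(y)\}$. Average (5) over $y\in I_z$ with $\pi=\pi(y)$, and let $\omega_z$ be the corresponding average of $1/Z(\pi(y))$. If $\nu(z)=0$, take $\omega_z=0$. After summing over $z$, we see that it suffices to prove

$$2\int_0^p\kappa_{\pi(y)}(p)_+\,dy\le\frac{Z(p)}8\qquad(0\le p\le1). \tag{8}$$

Put $u=cZ(y)$ and $U=cZ(p)$, so that $cb\le u\le U\le c(1+\theta)$. Also put

$$r=\frac{c(1+\theta^2)}{1+\theta}>1,\qquad m=c^2(1-\theta^2),\qquad\chi(x)=x-1-\ln x.$$

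Then

$$\theta c\,\kappa_{\pi(y)}(p)_+=(1+\theta)\Big(r-\frac U{\min\{1,u\}}\Big)_++b\Big(\frac U{\min\{1,u\}}-c(1+\theta)\Big)_+.$$

The integral of the first positive part over $0<u\le U$ is $UX$, and that of the second over $cb\le u\le U$ is $UY$, where

$$X=\begin{cases}\chi(r),&U\le1,\\ \chi(r)-\chi(U),&1\le U\le r,\\ 0,&U\ge r,\end{cases}\qquad Y=\chi\big(\min\{1,m/U\}\big).$$

Since $du=2\theta c\,dy$, inequality (8) follows from

$$(1+\theta)X+bY\le\frac{c\,\theta^2}8=0.18\,\theta^2. \tag{9}$$

Suppose first that $U\ge r$. Then $X=0$ and $Y\le\chi(x)$, where $x=cb\in[0.192,0.72]$. So (9) follows if

$$\psi(x):=\frac{(c-x)^2}8-x\chi(x)\ge0.$$

The fourth derivative of $\psi$ is positive. Expanding at $1/e$, with $\xi=x-1/e$ and $|\xi|\le0.36$, gives

$$\psi(x)\ge0.008-0.004|\xi|+(0.48-1.24|\xi|)\,\xi^2>0.$$

Now suppose that $U\le r$. The left side of (9) is nondecreasing in $U$ for $U\le1$, so we may assume $1\le U\le r$. It then equals $(1+\theta)\chi(r)+\big[bY-(1+\theta)\chi(U)\big]$, and we bound the two summands separately.

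From $\ln r\ge2(r-1)/(r+1)$ we get

$$\frac{(1+\theta)\chi(r)}{\theta^2}\le\frac{\big(c\theta-1+(c-1)/\theta\big)^2}{c\theta^2+\theta+c+1}\le0.135.$$

For the last step, the denominator is at least $1.3+3.5\theta$. The numerator is convex, and it is below $0.135\,(1.3+3.5\theta)$ at $\theta=1/2$ and $\theta=13/15$, where its values are $0.36$ and $0.571\ldots$.

For the second summand, put $\mu=\min\{1,m\}$ and $\xi=1-1/U$. Then

$$Y\le\chi(\mu/U)=\chi(\mu)+\chi(1/U)+(1-\mu)\xi.$$

The power series of the logarithm gives $\chi(\mu)\le(1-\mu)^2/(2\mu)$ and $\chi(U)\ge\chi(1/U)\ge\xi^2/2$. Hence

$$\begin{aligned}bY-(1+\theta)\chi(U)&\le\frac{b(1-\mu)^2}{2\mu}+b(1-\mu)\xi-\theta\xi^2\\&\le(1-\mu)^2\Big(\frac b{2\mu}+\frac{b^2}{4\theta}\Big)\le\frac{(1-\mu)^2(1-\theta^2)}{4\theta\mu}.\end{aligned}$$

Divided by $\theta^2$, the last expression equals

$$\frac\theta{4c^2}\Big(c^2-\frac{c^2-1}{\theta^2}\Big)_+^2.$$

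This is nondecreasing in $\theta$ and is less than $0.044$ at $\theta=13/15$. As $0.135+0.044<0.18$, inequality (9) holds. $\square$

**Proof of Lemma 10.** Let $S=\{z\in V(P):g_z>L/k\}$. Given $\alpha\in[0,1]^S$, set $\alpha_z=1$ for $z\notin S$ and consider the following experiment. Choose $v\in V$ uniformly. Inspect the vertices of $V(P)\cap V(R_v)$ in decreasing order of position, and on inspecting $z$, stop with probability $\alpha_z$. Roots are not in $S$, so the experiment stops at some vertex $t$. The distribution $\nu_\alpha$ of $t$ depends continuously on $\alpha$.

For $\omega\in[0,1/b]^S$, put

$$q_z=\frac{2\omega_z\nu_\alpha(z)}{1-\Gamma}\quad(z\in S),\qquad \ell_x=\sum_{z\in S:\ a_z<x\le z}q_z\quad(x\in V(P)),$$

and let $q_z=0$ outside $S$. Let $\Psi(\alpha,\omega)$ consist of the pairs $(\alpha',\omega')\in[0,1]^S\times[0,1/b]^S$ such that

- $\omega'$ satisfies (2) for $\nu_\alpha$, and
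- for each $z\in S$, we have $\alpha'_z=1$ if $\ell_z<1$, and $\alpha'_z=0$ if $\ell_z>1$.

This set is convex, and it is nonempty by Lemma 9. The graph of $\Psi$ is closed by continuity. Fix $(\alpha,\omega)\in\Psi(\alpha,\omega)$, as provided by Theorem 5, and write $\nu=\nu_\alpha$.

We claim that $\ell_x\le1$ for all $x$. Otherwise take the last vertex $x$ with $\ell_x>1$. Either $x\notin S$ or $\alpha_x=0$, so $q_x=0$. Every interval contributing to $\ell_x$ therefore extends beyond $x$. The next vertex of $P$ then violates the bound too, a contradiction.

Orient $P$ from $s_1$ to $s_2$. Put flow $1-\ell_x$ on the edge entering $x$, and for each $z\in S$ put flow $q_z$ on a new arc from $a_z$ to $z$. All arcs point forward, and exactly one unit crosses each cut between consecutive vertices. So this is a unit $s_1$-$s_2$ flow in an acyclic network, and it decomposes into a probability distribution on paths.

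Let $J$ be the set of heads of the new arcs on a random path. Then $\Pr[z\in J]=q_z$, and the intervals $(a_z,z]$, $z\in J$, are disjoint. Each has length at least $g_z>L/k$, so $|J|<k$.

If $\alpha_x<1$, then $\ell_x=1$. The edge entering $x$ carries no flow, so $x$ is always covered. Consequently, for every possible outcome $(v,t)$ of the experiment and every possible $J$, the vertex $v$ may stop at $t$. Moreover, $z\in J$ implies $\nu(z)>0$. So some $v$ may stop at $z$, and since $R_z$ is part of $R_v$, the vertex $z$ may stop at $z$.

Lemma 8 now applies. The path $Q_J$ is simple and has at most $k+2|J|\le3k$ pieces. Averaging over $(v,t)$ and $J$ gives

$$\mathbb E\,C(Q_J)\le A+\sum_{z\in S}q_z\bar D_z,\qquad\text{where }A=F(P)+2\sum_t\nu(t)g_t.$$

Since $\varphi(v)+g_t\ge\theta t$, we have $A\ge\sum_t\nu(t)(bL+2\theta t)$. Thus (2) yields

$$(1-\Gamma)\sum_{z\in S}q_z\bar D_z\le\Gamma A-2\sum_{z\in S}\nu(z)g_z.$$

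Combining the last two displays,

$$(1-\Gamma)\,\mathbb E\,C(Q_J)\le A-2\sum_{z\in S}\nu(z)g_z\le F(P)+2L/k.$$

Some outcome $J$ is at least as good as the expectation. $\square$

**Proof of Theorem 11.** Let $k$ be a sufficiently large integer of order $1/\epsilon$. Assume first that weights are positive and shortest paths are unique.

The algorithm considers in parallel all sequences $s_1=v_0,v_1,\dots,v_{3k}=s_2$, with repetitions allowed, and joins consecutive terms by shortest paths. Whenever the result is a simple path $Q$, it builds the tree of Fact 4. It outputs the cheapest tree, breaking all ties lexicographically.

Distances are computed by $O(\log n)$ rounds of min-plus matrix squaring, each in $\mathcal{NC}^1$. An oriented edge $xy$ lies on the shortest $u$-$v$ path exactly when $d(u,x)+w(xy)+d(y,v)=d(u,v)$. This determines each candidate walk and its positions, and the walk is simple exactly when its number of distinct vertices exceeds its number of steps. One further distance computation, with all arcs leaving vertices of $Q$ deleted, gives $\eta_Q$. The remaining arithmetic and comparisons are in $\mathcal{NC}^1$. So the algorithm is in $\mathcal{NC}^2$.

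Suppose that $\lambda\le14$, so $b\ge2/15$. The spine $W$ of an optimal tree satisfies $b\,w(W)\le F(W)\le\mathrm{OPT}(G)$. By Lemmas 6 and 10, some candidate $Q$ has

$$C(Q)\le\frac{F(W)+4w(W)/k}{1-\Gamma}\le\frac{1+30/k}{1-\Gamma}\,\mathrm{OPT}(G).$$

Here $1/(1-\Gamma)$ is $\rho(\lambda)\le8/7$ for $\lambda\le3$, and it is $8/7$ for $3<\lambda\le14$.

For every $\lambda$, the shortest $s_1$-$s_2$ path is a candidate. The output is therefore no worse than a shortest path tree $T$ rooted at $s_1$. In that tree,

$$\lambda\,d_T(s_1,v)+d_T(s_2,v)\le(\lambda+2)\,d(s_1,v)+d(s_2,v).$$

This gives the ratio $1+2/\lambda$, which is at most $8/7$ for $\lambda\ge14$.

For general weights, we use the standard perturbation by powers of two. Number the edges $e_1,\dots,e_m$, let $K=2^{m+2}nk$, and put $w'(e_i)=Kw(e_i)+2^i$. These weights are positive and have polynomially many bits, and distinct edge sets have distinct weights. Every tree satisfies

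$$C_w(T)\le C_{w'}(T)/K\le C_w(T)+\frac1{nk},$$

and $C_w(T)$ is either $0$ or at least $1/n$. Hence an approximation ratio $r<k$ for $w'$ gives the ratio $r(1+1/k)$ for $w$, including when the optimum is zero. $\square$

**Proof of Lemma 12.** Let the formula have $m$ clauses and $r$ variables. Create vertices $x_0,\dots,x_m$ and $y_0,\dots,y_r$. For each literal in clause $j$, create an *occurrence vertex* and join it to $x_{j-1}$ and $x_j$ by red edges. For each of the two literals of variable $i$, add a blue path from $y_{i-1}$ to $y_i$ through one new vertex and all occurrence vertices of that literal. Put $x=x_0$, $x'=x_m$, $y=y_0$ and $y'=y_r$.

A simple red $x$-$x'$ path contains every $x_j$ and selects one occurrence from each clause. After its vertices are deleted, only blue edges remain. These connect $y$ to $y'$ exactly when each variable has a literal with no selected occurrence. Such a selection exists if and only if the formula is satisfiable. $\square$

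**Proof of Theorem 13.** Fix rationals $h\in(0,\theta)$ and $\delta\in(0,1)$, and let $\mu=bh/(1-\theta h)\in(0,1)$. Direct calculation gives

$$(1-\mu)(1+\theta^2h)+\mu(1+\theta)=(1-\mu)(1+h)+\mu(1+\theta)h=1+\theta h. \tag{10}$$

*Construction.* Take the graph of Lemma 12. Give its red edges weight $0$, and give its blue edges a common weight $\zeta$ so that their total weight is $\delta$. Chain $N=\lceil2/(b\zeta\delta)\rceil$ copies by identifying the vertex $x'$ of each copy with the vertex $x$ of the next. Call the chain $H$, and let $s_2$ be its last vertex $x'$. Add two vertices $s_1,o$ and the following edges:

- $s_1o$, of weight $(1+\theta h)/2$;
- an edge from $o$ to the first vertex $x$, of weight $(1-\theta h)/2$;
- an edge from $s_1$ to the vertex $y'$ of each copy, of weight $h$.

Give mass $1-\mu$ to $o$ and mass $\mu/N$ to the vertex $y$ of each copy. Let $C_\mu(T)$ be the sum of the vertex costs weighted by these masses. We compute it using Fact 2.

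*Satisfiable formulas.* Take the spine through $o$ and along the red paths given by Lemma 12. It has length $1$, and $o$ has cost $1+\theta^2h$. Each vertex $y$ can reach $s_1$ through its own $y'$ without otherwise meeting the spine, at cost at most $b+2h+2\delta$. Extend these paths to a spanning tree $T$. By (10),

$$C_\mu(T)\le1+\theta h-2\mu(\theta-h)+2\delta. \tag{11}$$

*Unsatisfiable formulas.* We show that every spanning tree satisfies

$$C_\mu(T)\ge1+\theta h-2\delta. \tag{12}$$

Suppose that the spine starts with $s_1o$. It then enters $H$ at position $1$ and traverses every copy from $x$ to $x'$. If its length is at least $2/b$, every vertex has cost at least $2$, and (12) holds. Otherwise it uses blue edges in at most $\delta N$ copies. In each of the other copies, Lemma 12 shows that $y$ cannot reach $y'$ within the copy while avoiding the spine. So $y$ attaches to the spine inside $H$ and has cost at least $b+2\theta=1+\theta$. The cost of $o$ is at least $1+\theta^2h$, and (12) follows from (10).

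Suppose instead that the spine starts with an edge of weight $h$. It then avoids $o$. A vertex of $H$ either attaches at a position at least $h$ or travels at least $h$ to reach $s_1$. Its cost is therefore at least $bh+2\theta h=(1+\theta)h$. Considering the two edges at $o$, we see that the cost of $o$ is at least

$$\min\{bh+(1+\theta h),\ (1+\theta)h+(1-\theta h)\}=1+h.$$

Again (12) follows from (10).

*Unit weights.* Let the graph have $n_0$ vertices. Choose an integer $A\ge n_0/\delta$ for which every $Aw(e)$ is an integer. Replace each edge $e$ with a path of $Aw(e)+1$ unit edges, and let $n_1$ be the resulting number of vertices. Choose an integer $B\ge n_1^2$ whose product with each mass is an integer. At each vertex, attach $B$ times its mass in new leaves, by unit edges. As $\lambda,h,\delta$ are fixed, $A$ and $B$ can be taken polynomial in the size of the formula.

Let $T'$ be a spanning tree of the new graph, which has $n'$ vertices. The old edges whose paths lie wholly in $T'$ form a spanning tree $T$, and every $T$ arises in this way. A leaf at $v$ has distance between $A\,d_T(s_i,v)$ and $A\,d_T(s_i,v)+n_0$ from $s_i$. The other $n_1$ vertices have total cost at most $2n_1^2$. Hence

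$$0\le\frac{n'\,C(T')}{AB}-C_\mu(T)\le\frac{2n_0}A+\frac{2n_1^2}{AB}\le4\delta.$$

*The gap.* As $\delta\to0$, the ratio of the bound (11) to the bound (12) tends to

$$1-\frac{2\mu(\theta-h)}{1+\theta h}=1-b\cdot\frac{2h(\theta-h)}{1-\theta^2h^2}. \tag{13}$$

At $h=M/\theta\in(0,\theta)$, the last fraction equals $2M(1-M/\theta^2)/(1-M^2)$, which is $M$ by (1). There (13) equals $1/\rho(\lambda)$. Choose a rational $h$ close to $M/\theta$, and then a small $\delta$. A $(\rho(\lambda)-\epsilon)$-approximation algorithm would now decide satisfiability. $\square$

**Proof of Theorem 15.** Expand the edges on the spine of an optimal tree of $\bar G$ into shortest paths of $G$. By Fact 2, the resulting walk $W$ has $F(W)\le\mathrm{OPT}(\bar G)$. Lemmas 6 and 10, with $k\to\infty$, give $\mathrm{OPT}(G)\le\rho(\lambda)\,\mathrm{OPT}(\bar G)$.

The lower bound is trivial for $\lambda=1$. For $\lambda>1$, let $h=M/\theta$ and $\mu=bh/(1-\theta h)$. Take a triangle with

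$$w(s_1o)=\frac{1+\theta h}2,\qquad w(os_2)=\frac{1-\theta h}2,\qquad w(s_1s_2)=h.$$

Attach $\lfloor(1-\mu)B\rfloor$ leaves at $o$ and $\lfloor\mu B\rfloor$ leaves at $s_2$, by edges of weight $1/B$. As $B\to\infty$, the cost of each of the three spanning trees tends to $1+\theta h$, by (10).

In the metric closure, we may use the spine $(s_1,o,s_2)$ and join the leaves of $s_2$ directly to $s_1$. The cost is at most $1+\theta h-2\mu(\theta-h)+o(1)$. By (13), the ratio of the two optima is at least $\rho(\lambda)-o(1)$. $\square$
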